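\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\err}{\operatorname{err}}

\title{Testing Large-Margin Separability with Fewer Examples than Training\\ by Using Suboptimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a classifier on data that are separable with margin $\gamma$ takes $\Theta(1/\gamma^2)$ examples, and with $o(1/\gamma^2)$ examples no learner is guaranteed to do noticeably better than random guessing.
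We prove that $o(1/\gamma^2)$ examples nevertheless suffice to \emph{test} whether such a classifier exists.
The result holds for every bounded kernel and every distribution, and it contrasts with the recent theorem that halfspaces without a margin are as hard to test as to learn.
The test reweights the data by a suboptimal model and then applies a general estimator of the optimal value of an $L_2$ regularized problem.
The same estimator gives the validation loss of support vector, Huber and quantile regression from a vanishing fraction of the examples that training needs, with no assumption on the input distribution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Most of the models trained during model building are discarded as soon as their validation error is known.
Suzuki, Ogawa, Shinmura and Takeuchi~\cite{Suzuki14} asked whether this number can be obtained without the training.
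For $L_2$ regularized problems they showed that any \emph{suboptimal model} confines the optimal one to a ball, which gives bounds on its validation error; see also~\cite{Shibagaki15,Ndiaye19}.
These bounds use the whole training set, and they are informative when the suboptimal model is already close to the target.
They leave open whether validation is inherently easier than training.
Can we find out that a good model exists when the data in hand are too few to produce any useful model?

In this paper, we show that we can in the basic setting of the support vector machine.
A distribution that is separable with margin $\gamma$ takes $\Theta(1/\gamma^2)$ examples to learn to a fixed accuracy.
For every fixed $\eps>0$, we give a test with $o(1/\gamma^2)$ examples that accepts all such distributions.
It rejects whenever every classifier misses the margin $(1-\eps)\gamma$ with probability more than $\eps$.
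Nothing is assumed about the distribution, and the feature space may have infinite dimension.

Whether testing needs fewer examples than learning is a founding question of property testing~\cite{GGR98}.
Halfspaces in $\RR^d$ can be tested with about $\sqrt d$ examples under Gaussian or rotation-invariant inputs~\cite{BBBY12,Harms19}.
For arbitrary distributions, Blais, Ferreira Pinto and Harms~\cite{BFH21} proved a lower bound of $\Omega(d/\log d)$.
Chen, Ferreira Pinto, Harms, Patel and Servedio~\cite{CFHPS26} recently obtained the tight bound $\Theta(d/\eps)$, so testing halfspaces is no cheaper than learning them.
Our result shows that the answer is reversed when complexity is measured by the margin.
If distinct inputs have orthonormal feature vectors, our problem is essentially support size testing, where a logarithmic saving is known~\cite{VV11,WY19,FH25}.
Those methods count repeated examples, which a general distribution never produces.

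Our work is also connected with the \emph{estimation of learnability}.
Dicker~\cite{Dicker14} and Kong and Valiant~\cite{KV18} estimate the best squared loss of a linear model from $o(d)$ examples, under conditions on the covariance and the higher moments of the inputs.
For classification, \cite{KV18} assumes Gaussian inputs and labels that follow a logistic model, and it raises more general losses and settings as an open direction.

The main contribution of this paper is the distribution-free margin test (Theorem~\ref{theo:test}).
It is derived from a general estimator (Theorem~\ref{theo:main}) that only needs a bound on the \emph{first} absolute moment of the predictions of one good model.
For the usual robust regression losses this bound holds automatically.
For separable classification, a suboptimal model lets us enforce it.
Our results concern the number of examples only: the procedures take exponential time, and the saving that we prove grows extremely slowly.

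\section{Problem Setup and Basic Idea}
\label{sec:setup}

\paragraph{Notations}
We write $[n]:=\{1,\ldots,n\}$, $s_+:=\max\{s,0\}$ and $s_-:=\max\{-s,0\}$.
The point of $[-t,t]$ nearest to $s$ is $\clip_t(s)$.
The feature space $\cF$ is a separable Hilbert space with inner product $z^\top w$ and norm $\|\cdot\|$.

\paragraph{Problem setup}
Let $\phi$ be a feature map into the unit ball of $\cF$.
An example is a pair $\zeta=(z,y)$ with $z=\phi(x)$, and examples are drawn independently from an unknown distribution $P$.
Throughout, a loss $\ell(y,\cdot)$ is nonnegative, convex and $1$-Lipschitz, and $\ell(y,0)\le 1$.
For $D>0$, define
\begin{align}
\label{eq:problem}
R(w):=\EE_P\,\ell(y,z^\top w),\qquad
F_D(w):=\frac{\|w\|^2}{2D}+R(w),
\end{align}
and let $w^*_D$ and $F^*_D$ be the minimizer and the minimum of $F_D$.
If $P$ is uniform on $n$ training examples and $D=Cn$, this is the problem studied in~\cite{Suzuki14}.
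If $P$ is the data-generating distribution, then $w^*_D$ is the model trained on unlimited data and $R(w^*_D)$ is its validation loss.

In binary classification we absorb the label into the feature vector, so that $z=y\phi(x)$.
The \emph{margin error} of $w$ is
\begin{align*}
\err_\gamma(w):=P(z^\top w<\gamma).
\end{align*}
For $\gamma>0$ it is an upper bound on the mis-classification error rate.
The quantity $1/\gamma^2$ plays the role of $D$.
Training needs $\Omega(D)$ examples in the worst case (Appendix~\ref{app:additional}), and our goal is to use $o(D)$.

\paragraph{Basic idea}
We follow gradient descent on \eqref{eq:problem} without ever knowing its iterates.
Each iterate is represented by a very noisy random vector whose \emph{mean} is that iterate.
To take a step, we need a nearly unbiased estimate of a nonlinear function of this mean.
We get it by replacing a small part of the sample many times and extrapolating.
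The extrapolation greatly increases the noise, but it only triples the number of examples.
The final estimate of the objective value still concentrates as $D\to\infty$.

This scheme can afford only a bounded number of steps, so it explores only a neighborhood of its starting point.
We therefore use a small pilot sample to build a list of suboptimal models to start from.
A decomposition lemma shows that their neighborhoods approximately cover all relevant models with a bounded first absolute moment.
The list is short enough that all starting points can share the same examples.

A separating classifier need not have a bounded first moment, because its margins can be huge.
The last ingredient is one more suboptimal model, trained with a logarithmic loss.
It need not classify well, but it bounds the \emph{scale} of the margins, and we divide each example by that scale.

Several of the tools are borrowed.
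The extrapolation is in the spirit of Good and Toulmin~\cite{GT56} and of simulation-extrapolation~\cite{CS94}, and it rests on Stein's analyticity theorem for Markov semigroups~\cite{Stein70}.
Bernstein polynomials are used as in Bernoulli factories~\cite{KO94}.
The decomposition follows the pattern of strong regularity lemmas~\cite{Tao07}, and the logarithmic model is a regularized analytic center~\cite{Sonnevend86}.

\section{Validation by Suboptimal Models}
\label{sec:main}
Theorem~\ref{theo:main} describes the general estimator, and Theorem~\ref{theo:test} is the margin test built on it.
For $S\ge1$, let
\begin{align*}
F^*_{D,S}:=\inf\{F_D(w) ~|~ \EE_P|z^\top w|\le S\}.
\end{align*}

\begin{theo}
\label{theo:main}
For all $\eps,\delta\in(0,1)$ and $S\ge 1$ there is a number $D_0$ with the following property.
For every $D\ge D_0$ and every loss, there is an estimator $\hat F$ that uses at most $\delta D$ examples and that, for every distribution $P$, satisfies
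\begin{align*}
F^*_D-\eps\;\le\;\hat F\;\le\;F^*_{D,S}+\eps
\end{align*}
with probability at least $1-\eps$.
In particular, $|\hat F-F_D^*|\le\eps$ with this probability whenever $\EE_P|z^\top w^*_D|\le S$.
\end{theo}

We prove Theorem~\ref{theo:main} in Appendix~\ref{app:proofs}.
The left inequality does not involve $S$, so a small value of $\hat F$ always certifies that a good model exists.

\begin{theo}
\label{theo:test}
For all $\eps,\delta\in(0,1)$ there is a number $\gamma_0>0$ with the following property.
For every $\gamma\in(0,\gamma_0]$ there is a test that uses at most $\delta/\gamma^2$ examples and that, for every distribution $P$,
\begin{enumerate}
\item[(i)] accepts with probability at least $1-\eps$ if $\err_\gamma(w)=0$ for some $w$ with $\|w\|\le 1$;
\item[(ii)] rejects with probability at least $1-\eps$ if $\err_{(1-\eps)\gamma}(w)>\eps$ for all $w$ with $\|w\|\le1$.
\end{enumerate}
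\end{theo}

The proof is also in Appendix~\ref{app:proofs}.
The two theorems are linked by the following suboptimal model.
Let $\psi(s):=-\log(1+s)$ for $s\ge0$ and $\psi(s):=-s$ for $s<0$.
Given $k$ independent examples, put
\begin{align}
\label{eq:log.model}
\tilde w:=\arg\min_{w\in\cF}~\frac12\|w\|^2+\frac Dk\sum_{i\in[k]}\psi(z_i^\top w),
\qquad
\sigma(z):=1+(z^\top\tilde w)_+ .
\end{align}

\begin{lemm}
\label{lemm:scale}
We have $\|\tilde w\|\le\sqrt D$.
Let $K:=1+2D/k$, and let $z\sim P$ be independent of $z_1,\ldots,z_k$. Then
\begin{enumerate}
\item[(i)] $\EE(z^\top\tilde w)_-\le K$;
\item[(ii)] $\EE[z^\top w/\sigma(z)]\le K$ for every fixed $w$ with $\|w\|\le\sqrt D$ and $z^\top w\ge0$ almost surely.
\end{enumerate}
\end{lemm}
\begin{proof}
The function $\psi$ is convex and $\psi'(s)=-1/(1+s_+)$.
Hence $\tilde w=\frac Dk\sum_i z_i/\sigma(z_i)$.
Taking inner products with $\tilde w$ and then with $w$ gives
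\begin{align*}
\frac{\|\tilde w\|^2}{D}+\frac1k\sum_{i\in[k]}(z_i^\top\tilde w)_-\le1,
\qquad
\frac1k\sum_{i\in[k]}\frac{z_i^\top w}{\sigma(z_i)}=\frac{\tilde w^\top w}{D}\le1 .
\end{align*}
We pass to a new example by the stability argument of~\cite{BE02}.
Define $\tilde w^{(i)}$ and $\sigma^{(i)}$ by replacing $z_i$ with an independent copy in \eqref{eq:log.model}.
The objective is $1$-strongly convex and changes by a $(2D/k)$-Lipschitz function, so $\|\tilde w^{(i)}-\tilde w\|\le 2D/k$.
Therefore $(z_i^\top\tilde w^{(i)})_-\le(z_i^\top\tilde w)_-+2D/k$ and $1/\sigma^{(i)}(z_i)\le K/\sigma(z_i)$.
The pair $(z_i,\tilde w^{(i)})$ has the same law as $(z,\tilde w)$, and both claims follow by averaging over $i$.
\end{proof}

\paragraph{Kernelization}
Every vector formed by our procedures lies in the span of the examples that have been read.
The procedures can therefore be run from the labels and the kernel matrix of those examples.
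The thresholds $D_0$ and $\gamma_0$ do not depend on the kernel.

\section{Applications}
\label{sec:applications}

\subsection{Testing versus learning}
Let $m(\gamma,\eps)$ be the least number of examples used by a test with properties (i) and (ii) of Theorem~\ref{theo:test}.

\begin{coro}
For every fixed $\eps\in(0,1/3]$, as $\gamma\to0$,
\begin{align*}
m(\gamma,\eps)=o\Bigl(\frac1{\gamma^2}\Bigr)
\qquad\text{and}\qquad
m(\gamma,\eps)=\Omega\Bigl(\frac{1}{\gamma^2\log(1/\gamma)}\Bigr).
\end{align*}
Every learner with $m(\gamma,\eps)$ examples has expected error at least $1/2-o(1)$ on some distribution that is separable with margin $\gamma$.
\end{coro}

The upper bound is Theorem~\ref{theo:test}.
The other two statements follow from known facts, as we check in Appendix~\ref{app:additional}.
Thus the saving over training is unbounded, and it cannot be more than logarithmic.

\subsection{Kernel selection before training}
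Suppose that we have $T$ candidate kernels, one of which separates the data with margin $\gamma$.
Run the test for each of them on the same $\delta/\gamma^2$ examples, with $\eps/T$ in place of $\eps$.
With probability at least $1-\eps$, some kernel is accepted, and every accepted kernel admits a classifier with $\|w\|\le1$ and $\err_{(1-\eps)\gamma}(w)\le\eps$.
Only the selected kernel then needs a full training set.

\subsection{Validation loss in robust regression}
Assume that $\ell(y,s)\ge a|s|-a'$ for some constants $a,a'>0$.
For responses in $[-1,1]$, this covers the absolute, Huber, quantile and $\eps$-insensitive losses.

\begin{coro}
\label{coro:regression}
For such a loss, all $\eps,\delta\in(0,1)$ and all $D\ge D_0(\eps,\delta,a,a')$, there is an estimator that uses at most $\delta D$ examples and that, for every $P$, is within $\eps$ of $R(w^*_D)$ with probability at least $1-\eps$.
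\end{coro}
\begin{proof}
For every $D$ we have $R(w^*_D)\le F_D(0)\le1$, so $\EE_P|z^\top w^*_D|\le(1+a')/a$.
Thus Theorem~\ref{theo:main} estimates $F^*_D$ to any fixed accuracy.
Put $\rho:=\eps/6$ and $D':=(1+\rho)D$.
Since $-w^*_D/D\in\partial R(w^*_D)$, monotonicity of $\partial R$ gives
$((1+\rho)w^*_D-w^*_{D'})^\top(w^*_{D'}-w^*_D)\ge0$.
This is the ball behind \cite[Theorem~2]{Suzuki14}, and it implies $\|w^*_{D'}\|\le(1+\rho)\|w^*_D\|$.
Let $N:=\|w^*_D\|^2/(2D)\le1$.
Substituting each minimizer into the other objective yields
\begin{align*}
N\le(1+1/\rho)(F^*_D-F^*_{D'})\le(1+\rho)^2N\le N+\eps/2 .
\end{align*}
Since $R(w^*_D)=F^*_D-N$, it suffices to estimate $F^*_D$ and $F^*_{D'}$ to accuracy $\eps\rho/10$, each from $\delta D/2$ examples.
\end{proof}

\section{Conclusions}
We showed that large-margin separability can be tested, and the validation loss of robust regression can be estimated, from asymptotically fewer examples than training needs in the worst case.
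Suboptimal models are useful here even when their predictions are not.
Three questions remain open.
The first is the exact order of $m(\gamma,\eps)$, since our proof gives no practical value of $\gamma_0$.
The second is whether the test can run in polynomial time.
The third is whether case (i) of Theorem~\ref{theo:test} can tolerate a fraction of outliers that does not depend on $\gamma$.

\appendix
\section{Proofs}
\label{app:proofs}

A \emph{constant} may depend on the accuracy parameters and on constants chosen earlier.
It never depends on $D$, $P$, the loss, the sample, or the starting model $b$ introduced below.
Terms $o(1)$ refer to $D\to\infty$ and are uniform in the same sense.
We write $F:=F_D$ and $F^*:=F^*_D$.

\subsection{The pilot sample}
A sample of size $\theta D$ does not determine the losses of all models of norm $\sqrt D$.
The first lemma says that it does determine the contribution of their large predictions.
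The proof uses the Gaussian PAC-Bayes argument of~\cite{LS02}.

\begin{lemm}
\label{lemm:tail}
There is an absolute constant $c_0$ with the following property.
Let $\theta\in(0,1]$, let $\hat P$ be the empirical distribution of $m\ge\theta D$ examples, and let $g(y,\cdot)$ be $1$-Lipschitz.
With probability $1-o(1)$, for all $\|w\|\le\sqrt D$ and all $s\in\{1,2,4,\ldots\}$, the function $f:=z^\top w$ satisfies
\begin{align*}
\bigl|(\EE_P-\EE_{\hat P})[g(y,f)-g(y,\clip_s f)]\bigr|
\le c_0s^{-1/4}\bigl(1/\theta+\EE_P|f|+\EE_{\hat P}|f|\bigr).
\end{align*}
\end{lemm}
\begin{proof}
Fix a power of two $t\in[1,\sqrt D]$, and put $h_t(y,f):=[g(y,\clip_{2t}f)-g(y,\clip_tf)]/t$.
This function is bounded by $1$, is $(1/t)$-Lipschitz in $f$, and vanishes for $|f|\le t$.
Let $\pi_w$ be the Gaussian law $N(w,t^{3/2}I)$.
In infinite dimension it is a product measure on coordinates, and $z^\top\xi$ is an almost surely convergent series.
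The relative entropy of $\pi_w$ with respect to $\pi_0$ is at most $Dt^{-3/2}/2$.

For fixed $\xi$, let $X:=h_t(y,z^\top\xi)$ and $\lambda:=\pm t^{-1/4}$.
Since $e^x\le1+x+x^2$ on $[-1,1]$, the expectation over the sample of
$\exp\bigl(m[\lambda(\EE_{\hat P}-\EE_P)X-\lambda^2\EE_P|X|]\bigr)$
is at most $1$.
By Markov's inequality, with probability $1-o(1)$ its $\pi_0$-integral is at most $D$ for all $O(\log D)$ choices of $t$ and $\lambda$.
For large $D$ we have $\log D\le Dt^{-3/2}/2$.
The variational formula for relative entropy then gives, for all $w$,
\begin{align}
\label{eq:pac}
\bigl|\EE_{\pi_w}(\EE_{\hat P}-\EE_P)X\bigr|\le t^{-1/4}\,\EE_{\pi_w}\EE_P|X|+t^{-5/4}/\theta .
\end{align}
Under $\pi_w$, the variable $z^\top\xi-f$ is a centered Gaussian of variance at most $t^{3/2}$.
By its sixth moment, it exceeds $t/2$ in absolute value with probability at most $960t^{-3/2}$.
Separating the cases $|f|\le t/2$ and $|f|>t/2$, we obtain
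\begin{align*}
\EE_{\pi_w}|X|\le 2|f|/t+960t^{-3/2},\qquad
\EE_{\pi_w}|X-h_t(y,f)|\le 2|f|t^{-5/4}+960t^{-3/2}.
\end{align*}
With \eqref{eq:pac}, these give $t|(\EE_{\hat P}-\EE_P)h_t(y,f)|=O(t^{-1/4})(1/\theta+\EE_P|f|+\EE_{\hat P}|f|)$.
Now sum over $t\ge s$. The terms with $t>\sqrt D$ vanish because $|f|\le\sqrt D$.
\end{proof}

For a distribution $Q$, let $[w]_Q:=\sup_{s\in\{1,2,4,\ldots\}}s^{1/4}\EE_Q(|z^\top w|-s)_+$.
On the event of Lemma~\ref{lemm:tail} for $g(y,f)=|f|$, both orderings $(Q,Q')$ of $(P,\hat P)$ satisfy
\begin{align}
\label{eq:transfer1}
\EE_Q|z^\top w|&\le3\,\EE_{Q'}|z^\top w|+(c_1/\theta)\|w\|/\sqrt D &&\text{for all }w,\\
\label{eq:transfer2}
[w]_Q&\le c_1([w]_{Q'}+1/\theta) &&\text{for }\|w\|\le\sqrt D,
\end{align}
where $c_1$ is absolute.
For \eqref{eq:transfer1}, scale $w$ to norm $\sqrt D$, choose $s$ with $c_0s^{-1/4}\le1/2$, and use $|f|\le s+(|f|-s)_+$.
For \eqref{eq:transfer2}, combine the lemma with \eqref{eq:transfer1} and $\EE_{Q'}|z^\top w|\le1+[w]_{Q'}$.
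Moreover, every $Q$ satisfies $Q(|z^\top w|\ge2s)\le[w]_Qs^{-5/4}$ for $s=1,2,4,\ldots$.
Since $6/5<5/4$, it follows after enlarging $c_1$ that
\begin{align}
\label{eq:moment}
\EE_Q|z^\top w|^{6/5}\le c_1(1+[w]_Q).
\end{align}

The estimator of Theorem~\ref{theo:main} begins by drawing a \emph{pilot sample} of $k:=\lfloor\delta D/2\rfloor$ examples, with empirical distribution $P_0$.
Put
\begin{align*}
A:=\bigl(\EE_{P_0}[zz^\top]+I/D\bigr)^{-1/2},\qquad \bar z:=Az .
\end{align*}
Then $\|A\|\le\sqrt D$ and $\|\bar z\|\le\sqrt D$.
For $\|v\|\le1$ we have $\EE_{P_0}(z^\top Av)^2\le1$, and hence $[Av]_{P_0}\le1$.
By \eqref{eq:transfer1}--\eqref{eq:moment}, there is a constant $\kappa=\kappa(\delta)\ge1$ such that, with probability $1-o(1)$,
\begin{align}
\label{eq:pilot1}
&[Av]_P\le\kappa\quad\text{and}\quad\bigl(\EE_P|\bar z^\top v|^{6/5}\bigr)^{5/6}\le\kappa &&\text{for }\|v\|\le1,\\
\label{eq:pilot2}
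&\EE_Q|z^\top w|\le3\,\EE_{Q'}|z^\top w|+\kappa\|w\|/\sqrt D &&\text{for all }w\text{ and }\{Q,Q'\}=\{P,P_0\}.
\end{align}
Until Theorem~\ref{theo:main} is proved, we condition on a pilot sample with these properties.

\subsection{A short list of suboptimal models}
In the next lemma the search radius depends on $L_j$, whereas the length of the list depends on $L_{j+1}$.
We will be free to choose $L_{j+1}$ much larger than $L_j$.

\begin{lemm}
\label{lemm:decomposition}
Let $S_1\ge1$ and $\beta\in(0,1)$, and let $L_1<L_2<\cdots$ be integers with $L_1\ge S_1$.
Put $\vartheta(L):=S_1/\sqrt L+2\sum_{n\ge L}e^{-n/\sqrt L}$, which tends to $0$ as $L\to\infty$.
There are an integer $J$, depending only on $S_1$, $\beta$ and $(L_j)$, and sets $\cN_1,\ldots,\cN_J\subset\cF$, determined by the pilot sample, with the following properties.
\begin{enumerate}
\item[(i)] $|\cN_j|\le\exp(k\vartheta(L_{j+1}))$, and every $b\in\cN_j$ has $\|b\|\le6L_j\sqrt D$ and $\EE_{P_0}|z^\top b|\le6L_j$.
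\item[(ii)] If $\|w\|\le S_1\sqrt D$ and $\EE_{P_0}|z^\top w|\le S_1$, then for some $j\in[J]$ we have $w=b+Av+e$ with
\begin{align*}
b\in\cN_j,\qquad\|v\|\le6L_j,\qquad\|e\|\le\beta\sqrt D,\qquad\EE_{P_0}|z^\top e|\le3\beta .
\end{align*}
\end{enumerate}
\end{lemm}
\begin{proof}
Let $Zw\in\RR^k$ be the vector of predictions of $w$ on the pilot sample.
Let $|\cdot|_p$ be the $L^p$ norm for the uniform probability on $[k]$.
Put $N:=\lceil S_1/\beta\rceil$, $i_1:=1$, $i_{n+1}:=i_n+\lceil2L_{i_n}^2/\beta^2\rceil$, and $J:=i_{N+1}-1$.

Take $w$ as in (ii), and let $f:=Zw$.
The ranges $[L_{i_n},L_{i_{n+1}})$, $n\in[N]$, are disjoint and $|f|_1\le S_1$.
So one of them, which we write as $[L_i,L_{i'})$, satisfies
\begin{align*}
|f^{\rm mid}|_1\le\beta,\qquad\text{where } f^{\rm mid}:=f\cdot I\{L_i\le|f|<L_{i'}\}\text{ entrywise}.
\end{align*}
Let $a^{(j)}$ be obtained from $f$ by rounding each entry toward zero to an integer and then setting the entries of absolute value less than $L_j$ to zero.
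Then $|f-a^{(j)}|_\infty\le L_j$, and $a^{(j)}$ determines $a^{(l)}$ for all $l\ge j$.
For $i\le j\le i'$, define the closed convex set
\begin{align*}
\cC_j:=\bigl\{(w',g')\in\cF\times\RR^k ~\big|~ |Zw'-a^{(i')}-g'|_1\le\beta,~~|Zw'-a^{(l)}|_\infty\le L_l\text{ for }j\le l\le i'\bigr\}.
\end{align*}
These sets increase with $j$.
They all contain $(w,g)$, where $g:=f-a^{(i')}-f^{\rm mid}$ satisfies $|g|_\infty\le L_i$.

Give $\cF\times\RR^k$ the Hilbert norm $(\|w'\|^2/D+|g'|_2^2)^{1/2}$, and let $p_j=(w_j,g_j)$ be the point of least norm in $\cC_j$.
Then $\|p_j\|^2\le S_1^2+L_i^2\le2L_i^2$.
Since $p_j\in\cC_{j+1}$, we also have $\|p_j-p_{j+1}\|^2\le\|p_j\|^2-\|p_{j+1}\|^2$.
As $i'-i\ge2L_i^2/\beta^2$, some $j$ with $i\le j<i'$ satisfies $\|p_j-p_{j+1}\|\le\beta$.
For this $j$, put
\begin{align*}
b:=w_{j+1},\qquad e:=w_j-w_{j+1},\qquad v:=A^{-1}(w-w_j).
\end{align*}
Then $\|e\|\le\beta\sqrt D$ and $|Ze|_1\le2\beta+|g_j-g_{j+1}|_1\le3\beta$.
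Both $Zw$ and $Zw_j$ are within $L_j$ of $a^{(j)}$ in $|\cdot|_\infty$, so
\begin{align*}
\|v\|^2=|Z(w-w_j)|_2^2+\|w-w_j\|^2/D\le4L_j^2+9L_j^2 .
\end{align*}
Also $\|b\|\le\sqrt2L_j\sqrt D$ and $|Zb|_1\le S_1+2L_j+3\beta\le6L_j$.

Let $\cN_j$ consist of all vectors $b$ that arise in this way with index $j$.
The index $j$ determines $i$ and $i'$, so $b$ is determined by $j$ and $a^{(j+1)}$.
Write $L:=L_{j+1}$.
The integer vector $a^{(j+1)}$ has entries that are zero or at least $L$ in absolute value, and their absolute values sum to at most $S_1k$.
The number of such vectors is at most
\begin{align*}
e^{S_1k/\sqrt L}\Bigl(1+2\sum_{n\ge L}e^{-n/\sqrt L}\Bigr)^k\le e^{k\vartheta(L)}. &\qedhere
\end{align*}
\end{proof}

\subsection{Removing bias by partial resampling}
On a product probability space $\Omega^m$, let $E_i$ denote averaging over coordinate $i$, and put
$T_t:=\prod_{i\in[m]}(E_i+e^{-t}(I-E_i))$.
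For $t\ge0$, $T_tg(\omega)$ is the expected value of $g$ after each coordinate of $\omega$ is independently resampled with probability $1-e^{-t}$.

\begin{lemm}
\label{lemm:extrapolation}
For every integer $q\ge2$ and every $\eta>0$, there are finitely many $t_j\in(0,1/q]$ and $a_j\in\RR$ such that, for every product space and every $g:\Omega^m\to[-1,1]$,
\begin{align*}
\Bigl\|\sum_ja_jT_{t_j}g-\EE g\Bigr\|_{L^q}\le\eta .
\end{align*}
\end{lemm}
\begin{proof}
The operator $T_t$ is an entire function of $t$.
It is a contraction on $L^\infty$ for $t\ge0$, and on $L^2$ for $\operatorname{Re}t\ge0$.
Following~\cite[Chapter~III]{Stein70}, apply Stein's interpolation theorem with $t=\rho e^{i\alpha u}$ on the strip $0\le\operatorname{Re}u\le1$, where $\rho>0$ and $|\alpha|\le\pi/2$.
At $u=2/q$, it shows that $T_t$ is a contraction on $L^q$ throughout the sector $|\arg t|<\pi/q$.
Next, $\|T_tg-\EE g\|_{L^2}\le e^{-t}$ and $\|T_tg-\EE g\|_{L^\infty}\le2$ for $t\ge0$.
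So there is $t_*=t_*(q,\eta)$ with $\|T_{t_*}g-\EE g\|_{L^q}\le\eta/2$.

It remains to find $t_j$ and $a_j$ such that $|h(t_*)-\sum_ja_jh(t_j)|\le\eta/2$ for every holomorphic $h$ bounded by $1$ on the sector.
Indeed, we can then take $h(t)=\EE[g'\,T_tg]$ with $g'$ in the unit ball of the dual of $L^q$.
The map $\chi(t):=((2qt)^{q/2}-1)/((2qt)^{q/2}+1)$ sends the sector conformally onto the unit disc, the positive axis onto $(-1,1)$, and $1/(2q)$ to $0$.
The Taylor coefficients of $h\circ\chi^{-1}$ are bounded by $1$.
Hence a fixed partial sum of its Taylor series, evaluated at $\chi(t_*)$, is within $\eta/4$ of $h(t_*)$.
By Cauchy's estimates, each of these finitely many coefficients is approximated, uniformly in $h$, by a finite difference at real points near $0$.
Such points correspond to values of $t$ in $(0,1/q]$.
\end{proof}

We now describe the random vectors that represent the iterates.
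Fix a constant $\theta\in(0,1]$ and an integer $m\ge\theta D$.
A \emph{cell} consists of a constant number of independent examples from $P$ and independent uniform random numbers in $[0,1]$.
A rule that looks only at the random numbers marks some of the examples as \emph{used}.
A \emph{statistic} is a function $W(\omega)$, with values in $\cF$ or $\RR$, of $m$ independent cells $\omega=(\omega_1,\ldots,\omega_m)$ of the same format.
It may depend only on the random numbers and the used examples, so the other examples need not be drawn.
It has \emph{cost} $\mu$ if the expected number of used examples per cell is at most $\mu$.

We call $\omega$ \emph{$H$-regular} if
\begin{align}
\label{eq:regular}
\frac1m\sum|\bar z^\top v|^{6/5}\le(H\|v\|)^{6/5}\qquad\text{for all }v\in\cF,
\end{align}
where the sum runs over all examples in $\omega$, used or not.
By \eqref{eq:transfer2}, \eqref{eq:moment} and \eqref{eq:pilot1}, for each cell format there is a constant $H$ such that $\omega$ is $H$-regular with probability $1-o(1)$.
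A statistic is \emph{stable} if $\EE\|W\|^2$ is bounded by a constant and, for every $H$, there are constants $M\ge1$ and $\nu\in(0,1]$ such that
\begin{align*}
\|W(\omega)\|\le M,\qquad\|W(\omega)-W(\omega')\|\le M(d/m)^\nu
\end{align*}
whenever $\omega$ and $\omega'$ are $H$-regular and differ in at most $d$ cells.
Affine maps whose coefficients have norms bounded by constants preserve stability.
So do sums and inner products of independent stable statistics; here the cells are concatenated and the costs add.

\begin{lemm}
\label{lemm:step}
Let $W$ be a stable $\cF$-valued statistic of cost $\mu$, with mean $v$.
Let $h(\zeta,s)\in[-1,1]$ be $\Lambda$-Lipschitz in $s$, where $\Lambda$ is a constant.
For every constant $\eta>0$, there are stable statistics $U$ and $V$, each of cost $3\mu+1$, such that
\begin{align*}
\bigl\|\EE U-\EE_P[h(\zeta,\bar z^\top v)\bar z]\bigr\|\le\eta,
\qquad
\bigl|\EE V-\EE_Ph(\zeta,\bar z^\top v)\bigr|\le\eta .
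\end{align*}
Their cell format depends only on that of $W$ and on the constants.
\end{lemm}
\begin{proof}
Let $\eta_1\in(0,1/2)$ be a small constant.
For each $\zeta$ we construct a bounded, nearly unbiased estimate $\alpha(\zeta)$ of $h(\zeta,\bar z^\top v)$.

\emph{Clipping.}
Let $\omega^0$ and $\omega$ be independent inputs of $W$.
For a constant $B$, put
\begin{align*}
s_0:=\bar z^\top W(\omega^0),\qquad
g(\omega):=\clip_1\bigl((\bar z^\top W(\omega)-s_0)/B\bigr),\qquad
\bar g:=\EE_\omega g(\omega).
\end{align*}
Since $|s-\clip_Bs|\le B^{-1/5}|s|^{6/5}$, \eqref{eq:pilot1} gives
\begin{align*}
\EE_{\zeta,\omega^0}|\bar z^\top v-s_0-B\bar g|\le B^{-1/5}\kappa^{6/5}\,\EE\|W(\omega)-W(\omega^0)\|^{6/5}.
\end{align*}
Choose $B$ so that $\Lambda$ times the right side is at most $\eta_1$.

\emph{A polynomial.}
Choose $q\ge2$ with $\Lambda B/\sqrt q\le\eta_1$, and define
\begin{align*}
\Pi(s_1,\ldots,s_q):=\sum_{\xi\in\{\pm1\}^q}h\Bigl(\zeta,\,s_0+\frac Bq\sum_{l\in[q]}\xi_l\Bigr)\prod_{l\in[q]}\frac{1+\xi_ls_l}{2}.
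\end{align*}
On $[-1,1]^q$ this is an expectation over independent signs.
Hence $|\Pi(\bar g,\ldots,\bar g)-h(\zeta,s_0+B\bar g)|\le\eta_1$.
The function $\Pi$ is affine in each variable, and all its mixed partial derivatives are bounded by $1$ on $[-1,1]^q$.
Therefore, for every real $s$,
\begin{align}
\label{eq:poly}
|\Pi(s,\ldots,s)-\Pi(\bar g,\ldots,\bar g)|\le(1+|s-\bar g|)^q-1 .
\end{align}

\emph{Resampling.}
Choose $\eta_2>0$ with $(1+\eta_2)^q-1\le\eta_1$, and take $t_j,a_j$ from Lemma~\ref{lemm:extrapolation} for $q$ and $\eta_2$.
For each $l\in[q]$, take a new independent input $\omega^l$ and new uniform numbers $u_{l,i}$, $i\in[m]$.
Let $\omega^{l,j}$ have $i$th cell $\omega^l_i$ if $u_{l,i}\le1-e^{-t_j}$, and $\omega_i$ otherwise.
Put
\begin{align*}
G_l:=\sum_ja_jg(\omega^{l,j}),\qquad\alpha(\zeta):=\Pi(G_1,\ldots,G_q).
\end{align*}
Given $\zeta$, $\omega^0$ and $\omega$, the $G_l$ are independent with common mean $s=\sum_ja_jT_{t_j}g(\omega)$.
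So the conditional mean of $\alpha(\zeta)$ is $\Pi(s,\ldots,s)$.
Average over $\omega$, using \eqref{eq:poly}, Lemma~\ref{lemm:extrapolation} and Minkowski's inequality.
This gives
$|\EE[\alpha(\zeta)\mid\zeta,\omega^0]-h(\zeta,s_0+B\bar g)|\le2\eta_1$.
Thus the bias $\Delta(\zeta):=\EE[\alpha(\zeta)\mid\zeta]-h(\zeta,\bar z^\top v)$ satisfies $|\Delta|\le3$ and $\EE_P|\Delta|\le3\eta_1$.

\emph{The statistics.}
With new examples $\zeta_1,\ldots,\zeta_m$, set
\begin{align*}
U:=\frac1m\sum_{i\in[m]}\alpha(\zeta_i)\bar z_i,\qquad V:=\frac1m\sum_{i\in[m]}\alpha(\zeta_i).
\end{align*}
The bias of $V$ is at most $3\eta_1$.
By H\"older's inequality and \eqref{eq:pilot1}, that of $U$ is at most $\kappa(\EE_P\Delta^6)^{1/6}\le3\kappa\eta_1^{1/6}$.
Both are at most $\eta$ for small $\eta_1$.
The new $i$th cell consists of $\zeta_i$, $\omega^0_i$, $\omega_i$ and $(\omega^l_i,u_{l,i})_{l\in[q]}$.
The examples in $\omega^l_i$ are needed only if $u_{l,i}\le1/q$.
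So the cost is $1+2\mu+q\cdot\mu/q=3\mu+1$.

\emph{Stability.}
We have $|\alpha|\le B_1$ for a constant $B_1$.
Moreover, $\alpha(\zeta)$ is a Lipschitz function of the numbers $\bar z^\top W(\omega^0)$ and $\bar z^\top W(\omega^{l,j})$, and both their number and the Lipschitz bound are constants.
Given everything except the $\zeta_i$, the terms of $U$ are independent, so $\EE\|U\|^2\le B_1^2(\kappa^2+D/m)\le B_1^2(\kappa^2+1/\theta)$.
On an $H$-regular input, H\"older's inequality gives, for all real $r_i$,
\begin{align}
\label{eq:holder}
\Bigl\|\frac1m\sum_ir_i\bar z_i\Bigr\|\le H\Bigl(\frac1m\sum_ir_i^6\Bigr)^{1/6}.
\end{align}
In particular, $\|U\|\le HB_1$.

Finally, take two $H$-regular inputs that agree outside a set $\mathcal I$ of $d$ cells, and let $\alpha$ and $\alpha'$ be the corresponding functions.
The derived inputs $\omega^0$ and $\omega^{l,j}$ are $H$-regular and also agree outside $\mathcal I$.
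So each value of $W$ changes by at most $M(d/m)^\nu$.
By \eqref{eq:regular}, there is a constant $M_1$ with
$\frac1m\sum_{i\notin\mathcal I}|\alpha(\zeta_i)-\alpha'(\zeta_i)|\le M_1(d/m)^\nu$.
Hence $V$ changes by at most $M_1(d/m)^\nu+2B_1d/m$.
By \eqref{eq:holder}, $U$ changes by at most
$H\bigl((2B_1)^5M_1(d/m)^\nu\bigr)^{1/6}+2HB_1(d/m)^{1/6}$.
\end{proof}

\begin{lemm}
\label{lemm:concentration}
Let $Y$ be a stable real statistic.
Let $\cG$ be the event that $\omega$ is $H$-regular, where the constant $H$ is such that $\Pr(\cG)=1-o(1)$.
For every constant $\eta>0$ there is a constant $c>0$ such that, for large $D$,
\begin{align*}
\Pr\bigl(\cG\cap\{|Y-\EE Y|>\eta\}\bigr)\le8e^{-cm}.
\end{align*}
\end{lemm}
\begin{proof}
We use a standard consequence of the bounded differences inequality~\cite{McDiarmid89}.
If two events in a product of $m$ probability spaces are at Hamming distance at least $d$, then the product of their probabilities is at most $e^{-d^2/(2m)}$.

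Let $y_0$ be a median of $Y$ conditional on $\cG$, so that $|y_0|\le M$.
For large $D$, the event $\cG\cap\{Y\le y_0\}$ has probability at least $1/4$.
By stability, its distance from $\cG\cap\{Y>y_0+\eta/3\}$ is at least $(\eta/(3M))^{1/\nu}m$.
The lower tail is symmetric, so $\Pr(\cG\cap\{|Y-y_0|>\eta/3\})\le8e^{-cm}$ for a constant $c>0$.
Since $\EE Y^2$ is bounded, the Cauchy--Schwarz inequality gives $|\EE Y-y_0|\le\eta/3+o(1)$, and the claim follows.
\end{proof}

\subsection{Searching around many suboptimal models at once}

\begin{prop}
\label{prop:local}
For all constants $r\ge1$ and $\eps',\delta'\in(0,1)$, there is a constant $c>0$ with the following property.
Let $\cN$ be a set, determined by the pilot sample, of at most $e^{cD}$ vectors $b$ with $\|b\|\le r\sqrt D$ and $\EE_{P_0}|z^\top b|\le r$.
From at most $\delta'D$ new examples we can compute numbers $\hat F(b)$ such that, with probability $1-o(1)$,
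\begin{align*}
F^*-\eps'\le\hat F(b)\le\min_{\|v\|\le r}F(b+Av)+\eps'\qquad\text{for all }b\in\cN.
\end{align*}
\end{prop}
\begin{proof}
Put
\begin{align*}
\eta:=\frac{\eps'}7,\quad G:=3r+\kappa+1,\quad\tau:=\frac{\eta}{G^2},\quad T:=\Bigl\lceil\frac{r^2}{\tau\eta}\Bigr\rceil,\quad\theta:=\frac{\delta'}{4^{T+1}},\quad m:=\lceil\theta D\rceil .
\end{align*}
Note that $T$ and $\theta$ are fixed before Lemma~\ref{lemm:step} is used.
The constants in that lemma depend on $\theta$, but the cost does not.

\emph{Descent.}
Fix $b$, and let
$h(\zeta,s):=[\ell(y,z^\top b+s+\eta)-\ell(y,z^\top b+s)]/\eta$.
This function is bounded by $1$ and is $(2/\eta)$-Lipschitz in $s$.
It is the derivative of a convex function that is within $\eta/2$ of $s\mapsto\ell(y,z^\top b+s)$, namely the average of the latter over $[s,s+\eta]$.
Start from $W_0:=0$.
Given $W_t$, let $U_t$ be the vector statistic of Lemma~\ref{lemm:step} for $W_t$, $h$ and accuracy $\eta/r$, computed on independent cells.
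Set
\begin{align*}
W_{t+1}:=W_t-\tau\bigl(A(b+AW_t)/D+U_t\bigr).
\end{align*}
By induction, $W_t$ is stable and has cost $\mu_t=(4^t-1)/3$.
Its mean $v_t$ satisfies $v_{t+1}=v_t-\tau g_t$, where $g_t:=A(b+Av_t)/D+\EE U_t$.

Let $v^\circ$ minimize $F(b+Av)$ over $\|v\|\le r$, and put $\Delta_t:=F(b+Av_t)-F(b+Av^\circ)$.
If $\|v_t-v^\circ\|\le r$, then $\|g_t\|\le G$, and convexity gives $g_t^\top(v_t-v^\circ)\ge\Delta_t-2\eta$.
In that case
\begin{align*}
\|v_{t+1}-v^\circ\|^2\le\|v_t-v^\circ\|^2-\tau(2\Delta_t-5\eta).
\end{align*}
If $\Delta_t>3\eta$ for all $t<T$, induction would give $\|v_T-v^\circ\|^2<r^2-T\tau\eta\le0$.
Hence $\Delta_t\le3\eta$ for some $t<T$.

\emph{Objective values.}
We have
\begin{align*}
F(b+Av_t)-R(b)=\frac{\|b+Av_t\|^2}{2D}+\EE_P\bigl[\ell(y,z^\top b+\bar z^\top v_t)-\ell(y,z^\top b)\bigr].
\end{align*}
The first term on the right is the mean of $(b+AW_t)^\top(b+AW_t')/(2D)$, where $W_t'$ is an independent copy of $W_t$.
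In the second term, $\|v_t\|$ is bounded by a constant.
So by \eqref{eq:pilot1}, clipping $\bar z^\top v_t$ at a large constant $B$ changes that term by at most $\eta$.
Apply Lemma~\ref{lemm:step} with accuracy $\eta/B$ to the function $[\ell(y,z^\top b+\clip_Bs)-\ell(y,z^\top b)]/B$, and multiply the resulting $V$ by $B$.
Adding the two estimates gives a stable statistic $Y_t(b)$ of cost $5\mu_t+1$ with
\begin{align*}
|\EE Y_t(b)+R(b)-F(b+Av_t)|\le2\eta .
\end{align*}
Neither the cell format nor the constants depend on $b$.
We therefore use the same cells, and the same event $\cG$, for all $b\in\cN$.
If $c$ is small enough, Lemma~\ref{lemm:concentration} and a union bound give $|Y_t(b)-\EE Y_t(b)|\le\eta$ for all $t<T$ and $b\in\cN$, with probability $1-o(1)$.

\emph{The loss at the starting point.}
Let $\hat R(b):=\EE_{\hat P}\,\ell(y,z^\top b)$, where $\hat P$ is the empirical distribution of $m$ further examples.
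By \eqref{eq:pilot2} and \eqref{eq:transfer1}, with probability $1-o(1)$ both $\EE_P|z^\top b|$ and $\EE_{\hat P}|z^\top b|$ are bounded by a constant for all $b\in\cN$.
Apply Lemma~\ref{lemm:tail} to $w=b/r$ and $g(y,f)=\ell(y,rf)/r$.
For a large constant $s$, the part $\ell(y,z^\top b)-\ell(y,\clip_{rs}(z^\top b))$ then contributes at most $\eta/2$ to $|\hat R(b)-R(b)|$.
The remaining part takes values in $[0,1+rs]$.
If $c$ is small enough, Hoeffding's inequality and a union bound show that it also contributes at most $\eta/2$ for all $b\in\cN$, with probability $1-o(1)$.

On these events, $\hat R(b)+Y_t(b)$ is within $4\eta$ of $F(b+Av_t)$ for all $b\in\cN$ and $t<T$.
Thus $\hat F(b):=\hat R(b)+\min_{t<T}Y_t(b)$ satisfies the claimed bounds.
The expected number of used examples is at most $m\bigl(1+\sum_{t<T}(5\mu_t+1)\bigr)\le4^Tm\le\delta'D/2$ for large $D$.
Cells have constant size, so the actual number exceeds $\delta'D$ with probability $o(1)$.
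This is visible from the random numbers before any example is drawn, and in that case we return arbitrary values.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Put $S_1:=3S+2\kappa$, $\beta:=\eps/(2(11+\kappa))$ and $L_1:=\lceil S_1\rceil$.
Given $L_j$, let $c^{(j)}$ be the constant of Proposition~\ref{prop:local} for
\begin{align*}
r=6L_j,\qquad\eps'=\eps/2,\qquad\delta'=\delta2^{-j-1},
\end{align*}
and choose an integer $L_{j+1}>L_j$ with $\vartheta(L_{j+1})\le c^{(j)}$.
This sequence depends only on $\eps$, $\delta$ and $S$.
Lemma~\ref{lemm:decomposition} provides a constant $J$ and sets $\cN_j$, and $|\cN_j|\le\exp(c^{(j)}D)$ because $k\le D$.
Apply Proposition~\ref{prop:local} to each $\cN_j$, and let $\hat F$ be the smallest of all the resulting numbers.
Including the pilot sample, at most $\delta D$ examples are used.
With probability $1-o(1)$, the pilot sample satisfies \eqref{eq:pilot1} and \eqref{eq:pilot2}, and all $J$ applications succeed.
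On this event, $\hat F\ge F^*-\eps/2$.

For the upper bound, take any $w$ with $\EE_P|z^\top w|\le S$ and $F(w)\le F(0)\le1$.
Then $\|w\|\le\sqrt{2D}$, and $\EE_{P_0}|z^\top w|\le S_1$ by \eqref{eq:pilot2}.
Write $w=b+Av+e$ as in Lemma~\ref{lemm:decomposition}.
By \eqref{eq:pilot2}, $\EE_P|z^\top e|\le(9+\kappa)\beta$.
Hence
\begin{align*}
F(b+Av)\le F(w)+\EE_P|z^\top e|+\frac{2\|w\|\|e\|+\|e\|^2}{2D}\le F(w)+(11+\kappa)\beta=F(w)+\frac\eps2 .
\end{align*}
So $\hat F\le F(w)+\eps$ for every such $w$, and therefore $\hat F\le F^*_{D,S}+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:test}]
Put $D:=1/\gamma^2$ and
\begin{align*}
S:=\frac{18}{\eps\delta},\qquad\tau:=\frac{\eps^2}{8S},\qquad\eta:=\frac{\eps\tau}{2}.
\end{align*}
Compute $\tilde w$ and $\sigma$ in \eqref{eq:log.model} from $k:=\lfloor\delta D/2\rfloor$ examples.
For large $D$, the number $K$ in Lemma~\ref{lemm:scale} is at most $9/\delta=\eps S/2$.

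Map each further example $z$ to $(z',y'):=(z/\sigma(z),1/\sigma(z))$, and use the loss $\ell(y',s):=(y'-s)_+$.
Since $\sigma\ge1$, the assumptions of \S~\ref{sec:setup} hold.
With parameter $D/\eta$, the objective \eqref{eq:problem} becomes
\begin{align*}
\Phi(w):=\frac{\eta\|w\|^2}{2D}+\EE_P\Bigl[\frac{(1-z^\top w)_+}{\sigma(z)}\Bigr].
\end{align*}
Conditionally on $\tilde w$, apply Theorem~\ref{theo:main} to this problem, with $(\eta^2/2,\,\delta\eta/2,\,S)$ in place of $(\eps,\delta,S)$.
This uses at most $\delta D/2$ further examples, and it fails with probability at most $\eta^2/2\le\eps/2$.
The test accepts if and only if $\hat F\le\eta/2+\eta^2/2$.

(i) Here some $w$ with $\|w\|\le\sqrt D$ satisfies $z^\top w\ge1$ almost surely, so $\Phi(w)\le\eta/2$.
By Lemma~\ref{lemm:scale}(ii) and Markov's inequality, $\EE_P|z'^\top w|\le S$ with probability at least $1-\eps/2$.
If this holds and the estimator succeeds, the test accepts.

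(ii) By Lemma~\ref{lemm:scale}(i), $\EE_P(z^\top\tilde w)_-\le S$ with probability at least $1-\eps/2$.
Suppose that this holds, that the estimator succeeds, and that the test accepts.
Then the minimizer $w$ of $\Phi$ has $\Phi(w)\le\eta/2+\eta^2$, so
\begin{align*}
\|w\|\le(1+\eta)\sqrt D,\qquad\EE_P\bigl[(1-z^\top w)_+/\sigma(z)\bigr]\le\eta .
\end{align*}
By Markov's inequality, a set of $z$ of probability at least $1-\eps$ satisfies both $1-z^\top w\le\tau\sigma(z)$ and $(z^\top\tilde w)_-\le2S/\eps$.
On this set, the vector $w':=w+\tau\tilde w$ has
\begin{align*}
z^\top w'\ge1-\tau\sigma(z)+\tau z^\top\tilde w=1-\tau-\tau(z^\top\tilde w)_-\ge1-\eps/2 .
\end{align*}
Also $\|w'\|\le(1+\eta+\tau)\sqrt D\le(1+\eps/2)/\gamma$.
Since $(1-\eps/2)/(1+\eps/2)\ge1-\eps$, we get $\err_{(1-\eps)\gamma}(w'/\|w'\|)\le\eps$.
This contradicts the assumption of (ii), so the test rejects with probability at least $1-\eps$.
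\end{proof}

\section{Additional Theoretical Results}
\label{app:additional}
The two lower bounds below are standard or follow directly from known results.
We include them for comparison.

\paragraph{The cost of training}
Let $d:=\lfloor1/\gamma^2\rfloor$, let $\phi(x)$ be uniform on orthonormal vectors $e_1,\ldots,e_d$, and give $e_j$ a label $y_j\in\{\pm1\}$.
The unit vector $d^{-1/2}\sum_jy_je_j$ separates the data with margin at least $\gamma$.
If the labels are chosen uniformly at random, a learner with $m$ examples knows nothing about at least $d-m$ of them.
Its expected error is therefore at least $(1-m/d)/2$ for some labeling.

The same instance with $d=\lfloor D\rfloor$ applies to regression with the absolute loss.
There $w^*_D=\sum_jy_je_j$ and $R(w^*_D)=0$, while any predictor built from $m$ examples has expected loss at least $1-m/d$ for some labeling.

\paragraph{The saving is at most logarithmic}
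We use the following result of Wu and Yang~\cite{WY19}, in the form stated in~\cite{BFH21}.
Consider distributions on $[N]$ whose nonzero masses are all at least $1/N$.
Distinguishing, with probability at least $2/3$, support size at most $N/8$ from support size at least $7N/8$ takes $\Omega(N/\log N)$ samples.

Take $N:=\lfloor8/\gamma^2\rfloor$, and map $j\in[N]$ to $z=e_j$.
If the support is small, its normalized indicator vector has margin at least $\gamma$.
On the other hand, a vector of norm at most $1$ has at most $4/\gamma^2\le(N+1)/2$ coordinates that are at least $\gamma/2$.
So if the support is large, every such $w$ has $\err_{\gamma/2}(w)\ge3/8-1/(2N)>1/3$ for small $\gamma$.
For $\eps\le1/3$, any test with properties (i) and (ii) of Theorem~\ref{theo:test} therefore distinguishes the two cases.
Hence $m(\gamma,\eps)=\Omega(\gamma^{-2}/\log(1/\gamma))$.

\end{document}
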